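# Signaling with Public Procedures: Replacing the Mediator When Cases Are Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender who commits to a signaling strategy makes a promise about states and coin tosses that nobody else sees. We ask how much of this commitment can be obtained from rules that anyone can check. A fully informed sender plays many independent copies of a finite signaling game. He makes an announcement, a public lottery is drawn, he makes a second announcement, and an enforceable rule turns this public record into actions. For generic payoffs with at least two sender actions, the limits of perfect Bayesian equilibrium outcomes are exactly the outcomes of commitment to messages and actions that satisfy cyclical monotonicity. A trusted mediator who cannot verify the states attains nothing more. If instead the cases are exchangeable and their composition is known up to a vanishing error, the sender's best equilibrium payoff has the same limit with no commitment at all. The construction uses no evidence, transfers or computational assumptions, but it requires a very large number of cases.

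## 1 Introduction

Organizations that resolve grievances, analysts who rate assets and schools that assign grades all take costly actions from which others draw inferences. Boleslavsky and Shadmehr (2023), henceforth BS, show what such a sender gains by committing to his strategy. With commitment to actions, his payoff is the upper boundary of the topological join of his interim payoff graphs. With "extended commitment" to both messages and actions, it is their concave envelope.

This commitment is demanding. A strategy depends on a state that only the sender observes, and it often calls for randomization. The randomization must be honest, yet the state must stay secret. A court that sees only actions cannot enforce such a promise. Which commitment outcomes survive when everything that is enforced must be public?

We answer this question for a sender who handles many cases. In a *public procedure*, the sender learns the state of every case and makes an announcement. A public lottery is drawn, and he makes a second announcement. A fixed rule maps this record into actions. The receiver sees everything and responds optimally in each case.

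An upper bound comes from imagining a trusted mediator, who takes the sender's reports in private and randomizes for him. Even then, the sender can permute his reports across cases. The lotteries assigned to the states must therefore be *cyclically monotone*: no such permutation is profitable.

Our main result is that public procedures reach this bound. Consider a finite game with at least two sender actions and generic payoffs, and let the number of independent cases grow. If the public rule is enforceable, the limits of equilibrium outcomes are exactly the cyclically monotone outcomes of extended commitment (Theorem 1). The equilibria are exact. In the limit, a trusted party adds value only if it can verify states.

Enforcement of the rule can sometimes be dropped as well. Suppose the cases are exchangeable and the fraction in each state is known up to a vanishing error. In the same generic games, the sender's best equilibrium payoff then converges to the mediator's value even when he chooses his actions freely (Theorem 2). We also show by example that one announcement is not enough (Proposition 3).

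The main step is a combinatorial construction, which we call a *decoy code* (Proposition 2). The first announcement hides the sender's report in a list of decoys. The lottery partitions the list into groups, and he names the group containing his report. The code ensures that the receiver learns about each case only what the mediator would have told her, and that the sender cannot steer the randomization.

In the rating application of BS, with finitely many investor types, the results sort policies by a single inequality. A policy that leaves no investor indifferent can be attained by enforceable public procedures if and only if the high rating is weakly good news. Policies that both overstate and understate quality can pass this test. Inverted ratings cannot.

Our work builds on the quota mechanisms of Jackson and Sonnenschein (2007). When the designer is committed and sees the reports, the relevant condition is known to be the cyclical monotonicity of Rochet (1987); see Matsushima, Miyazaki and Yagi (2010) and Ball and Kattwinkel (2023). Renault, Solan and Vieille (2013) obtain it in repeated cheap talk, where the receiver hears the reports and is disciplined by future play. Our upper bound adapts these arguments. Our receiver, however, best responds case by case, so the reports must be hidden from her.

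Another line of work puts the quota on public messages (Chakraborty and Harbaugh 2007; Lin and Liu 2024). The sender must then prefer not to swap *realized* messages, which is a stronger requirement than not swapping lotteries. Jain (2026) studies repeated cheap talk without feedback. He derives a necessary condition like ours and shows that, when independent states arrive one at a time, uniform equilibrium payoffs are exactly the convex combinations of payoffs from message quotas. By handling cases together, our procedures attain the upper bound itself.

In a single two-player game, conversation is generally weaker than mediation (Aumann and Hart 2003; Goltsman et al. 2009). Known remedies add players (Forges 1990), sealed envelopes (Krishna 2007), or limits on computation (Dodis, Halevi and Rabin 2000; Urbano and Vila 2002). We use only the additivity of the receiver's payoff across cases. One ingredient of our code, the mod-2 homology cover of a graph, comes from work on metric embeddings by Arzhantseva, Guentner and Špakula (2012) and Ostrovskii (2012).

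### 1.1 An Example

Take the version of the beer-quiche game in BS, with the following parameters. The sender is tough with probability $1/5$ and wimpy otherwise. A tough sender gets 1 from beer and 0 from quiche. A wimp gets 1 from quiche and 0 from beer, and he loses $4/3$ in a fight. The receiver fights when she believes the sender is tough with probability below $1/4$.

By the analysis in BS, the sender's equilibrium payoff is $-1/15$. Commitment to messages alone raises it to $2/15$, and extended commitment raises it to $8/15$. Now consider this outcome.

| | beer, no fight | quiche, no fight | quiche, fight |
|---|---|---|---|
| tough | $1/3$ | $2/3$ | $0$ |
| wimpy | $0$ | $1/2$ | $1/2$ |

The three columns induce beliefs $1$, $1/4$ and $0$, so the receiver is willing to comply. The sender earns $5/15$.

With many cases, a mediator can approximate this outcome. It requires one fifth of the reports to be "tough" and draws each case's column from the reported row. If the sender swaps the reports of a tough and a wimpy case, the first loses $1/3$ and the second gains $1/3$, so he gains nothing.

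The obvious substitutes for the mediator fail. If reports are public, the receiver fights every wimp. If the sender fills the columns himself under a quota, he moves tough cases into the third column, where fighting costs them nothing. Nevertheless, two announcements bring his payoff arbitrarily close to $5/15$, which is the best that a mediator can do in the limit. With one announcement, his payoff stays bounded below $5/15$ however many cases he handles.

## 2 Theory

**Preliminaries.** The state space $\Omega$, the sender's action set $S$ and the receiver's response set $A$ are finite. The prior $\mu_0$ has full support. For $z=(s,a)\in Z\equiv S\times A$, the sender's payoff is $v(z,\omega)$ and the receiver's is $u(z,\omega)$. Distances between distributions are in total variation.

An *outcome* is a map $q:\Omega\to\Delta(Z)$, and $V(q)$ is the sender's expected payoff from it. Each $z$ in its support induces a posterior $\mu_z$. The outcome is *obedient* if, for every such $z=(s,a)$, response $a$ is optimal given $s$ and $\mu_z$. It is *strictly obedient* if $a$ is the only optimal response.

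Obedient outcomes are those of extended commitment, and the best of them yields the concave envelope $V^{co}$ of BS. Obedient outcomes in which $\mu_{(s,a)}$ depends only on $s$ are those of commitment to actions, and the best of them yields the join envelope.

Let
$$w_q(\omega,r)\equiv\sum_z q(z|r)\,v(z,\omega)$$
be the sender's payoff in state $\omega$ from the lottery meant for state $r$.

**Definition 1** (Cyclical Monotonicity). The *slack* of a cycle of distinct states $\omega_1,\dots,\omega_k$, with $k\ge2$ and $\omega_{k+1}=\omega_1$, is
$$\sum_{\ell=1}^k\big[w_q(\omega_\ell,\omega_\ell)-w_q(\omega_\ell,\omega_{\ell+1})\big].$$
Outcome $q$ is *cyclically monotone* if every cycle has nonnegative slack.

Let $\mathcal Q$ be the set of obedient, cyclically monotone outcomes. It is a polytope, and it contains the obedient pooling outcomes. Let $V^{cm}\equiv\max_{q\in\mathcal Q}V(q)$.

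**Caseloads.** There are $n$ cases, and payoffs are averages over cases. The sender privately observes the whole state vector at the outset. Its empirical distribution $\hat\mu$ is its *composition*. We consider two kinds of caseload.

- In an *independent* caseload, the states are independent draws from $\mu_0$.
- In a *predictable* caseload, the states are exchangeable and $\hat\mu$ is within $\eta_n$ of $\mu_0$ with probability one, where $\eta_n\to0$.

A sequence of equilibria *converges to $q$* if the joint law of $(\omega_i,z_i)$, for a uniformly drawn case $i$, converges to $\mu_0(\omega)q(z|\omega)$ as $n\to\infty$.

**Public Procedures.** A procedure consists of finite announcement sets $M,Y_1,\dots,Y_D$ and a rule. The sender announces an element of $M$. A public lottery draws $j$ uniformly from $\{1,\dots,D\}$. The sender then announces an element of $Y_j$, and the rule maps the record into a vector in $S^n$. Finally, the receiver observes the record and the actions and chooses her $n$ responses.

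If the procedure is *binding*, the sender must take the actions that the rule prescribes. Any breach would be publicly visible, so an ordinary contract can enforce this. If it is *non-binding*, he may take any actions. When $|S|=1$, both versions are plain cheap talk.

Equilibrium means perfect Bayesian equilibrium, without refinements. An outcome is *attainable* if some sequence of procedures, one for each $n$, has equilibria converging to it. The lottery needs no third party: the players can simultaneously name uniform numbers and add them modulo $D$ (Aumann and Maschler 1995).

**The Upper Bound.** By a *mechanism* we mean any finite extensive form with three features. Only the sender observes the states; the available moves and chance moves do not depend on the states; and the receiver chooses her responses last, after seeing the actions. Mechanisms include all public procedures. They also include mediators who hear private reports, choose the actions and advise the receiver.

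**Proposition 1** (Upper Bound). *For either kind of caseload, if Nash equilibria of a sequence of mechanisms converge to $q$, then $q\in\mathcal Q$.*

### 2.1 Binding Procedures

Call the game *regular* if the strictly obedient elements of $\mathcal Q$ are dense in $\mathcal Q$.

**Lemma 1** (Regularity). *Fix $\Omega$, $S$, $A$ and $\mu_0$, with $|S|\ge2$. The game is regular for Lebesgue-almost all payoffs $(u,v)$. The game of Section 1.1 is regular.*

**Theorem 1** (Public Procedures Replace the Mediator). *Consider an independent caseload and binding procedures.*

*(i) Every strictly obedient, cyclically monotone outcome $q$ is attainable. Moreover, the equilibria can be chosen so that the receiver's belief about case $i$ approaches $\mu_{z_i}$, uniformly over public records and over all but a vanishing fraction of cases.*

*(ii) If the game is regular, the set of attainable outcomes is exactly $\mathcal Q$. The supremum of the sender's equilibrium payoffs over procedures converges to $V^{cm}$.*

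Part (i) covers both forms of commitment in BS. If $q$ is an outcome of commitment to actions, then in the limit the entire record tells the receiver nothing about a given case beyond what its own action reveals.

**Remark 1.** With two states, $V^{cm}$ has a geometric description. Let $\mu$ be the probability of state 1, and let $\beta(z)\equiv v(z,1)-v(z,0)$. Cyclical monotonicity says that $E[(\mu_z-\mu_0)\beta(z)]\ge0$. Add $\lambda(\mu-\mu_0)\beta(z)$ to the sender's interim payoff and take the concave envelope at $\mu_0$. By linear programming duality, $V^{cm}$ is the minimum of this value over $\lambda\ge0$. Salamanca (2021) gives a related formula for mediation in a single game.

### 2.2 The Decoy Code

Let $p$ be a distribution on $\Omega\times Z'$, where $Z'\subseteq Z$, with positive rational entries. Let $\rho$ be its smallest entry and $p_\Omega$ its marginal on $\Omega$. We wish to imitate a mediator who requires the reports to have composition $p_\Omega$ and answers report $r$ with a draw from $p(\cdot|r)$. Write $\mathbf 1_z$ for the unit vector of $z$ in $\mathbb R^{Z'}$.

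**Proposition 2** (Decoy Code). *Let $D\ge2/\rho$ be an integer such that all $Dp(z|\omega)$ and $Dp(\omega|z)$ are integers. There exist*

- *a finite $D$-regular bipartite graph with parts $X$ and $Y=Y_1\sqcup\dots\sqcup Y_D$, in which each $x\in X$ has exactly one neighbor $y_j(x)$ in each $Y_j$, and*
- *a finite set $C$ and functions $f_x:C\to\Omega$ and $g_y:C\to Z'$, for $x\in X$ and $y\in Y$,*

*with the following properties when $c$ is uniform on $C$.*

*(i) (Balance). For every edge $xy$, the pair $(f_x,g_y)$ has law $p$. For every $c$ and $x$, the empirical distribution of $g_y(c)$ over the neighbors of $x$ is $p(\cdot|f_x(c))$. For every $c$ and $y$, the empirical distribution of $f_x(c)$ over the neighbors of $y$ is $p(\cdot|g_y(c))$.*

*(ii) (No Steering). For any $y_1\in Y_1,\dots,y_D\in Y_D$, there are neighbors $x_j$ of $y_j$ such that, for every $J\subseteq\{1,\dots,D\}$,*
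$$E\,\Big\|\frac1D\sum_{j\in J}\big(\mathbf 1_{g_{y_j}}-p(\cdot|f_{x_j})\big)\Big\|_2^2\le\frac6D .$$

*(iii) (Separation). If $x$ and $y$ are not adjacent, the law of $(f_x,g_y)$ is within $2/D$ of a law $(\omega,z)\mapsto\sum_r\gamma(\omega,r)p(z|r)$. Here $\gamma$ has both marginals equal to $p_\Omega$, and $\gamma(r|\omega)\ge\rho/2$ for all $\omega,r$.*

The code does not depend on payoffs. We call the elements of $C$ *tags* and the elements of $X$ *keys*. In the associated procedure, the sender first gives each case a tag $c_i$, using all tags equally often. After lottery result $j$, he names some $y\in Y_j$. The action and recommended response for case $i$ are $g_y(c_i)$.

An honest sender secretly draws a key $x$ and chooses tags so that $f_x(c_i)$ is his report on case $i$. The other keys decode the same tags into decoy reports. He later names $y_j(x)$. By Balance, each case then receives exactly the mediator's lottery. The receiver is left with $D$ equally likely keys, whose reports on each case have exactly the mediator's posterior frequencies.

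A dishonest sender would like to choose tags so that, for most $j$, some element of $Y_j$ treats his cases unusually well. No Steering rules this out. Whichever $y_1,\dots,y_D$ he has in mind, his payoff is close to what he would get by submitting a random report to the mediator. Separation turns this approximate bound into exact incentives, because any nearly optimal choice of tags singles out one key whose neighbors he then prefers.

On an infinite tree, these properties would follow from generating the $f_x$ and $g_y$ outward from a root. The difficulty is that the key must be uniformly distributed, so the graph must be finite. Folding the tree into a finite graph can correlate distant vertices, and the sender could exploit this. Our proof removes those correlations while preserving the local structure exactly.

### 2.3 Non-Binding Procedures

For each $n$, the $n$-case signaling game without announcements has an equilibrium that treats the cases symmetrically (see the Appendix). Fix one, and let $V_n^0$ be the sender's payoff in it.

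**Theorem 2** (No Commitment). *Consider a predictable caseload and non-binding procedures.*

*(i) Every strictly obedient, cyclically monotone outcome $q$ with $V(q)>\limsup_n V_n^0$ is attainable.*

*(ii) If the game is regular, the supremum of the sender's equilibrium payoffs over procedures converges to $V^{cm}$.*

If the sender breaks the rule, the receiver ignores his announcements and responds as in the symmetric equilibrium. All possible state vectors have nearly the same composition, so this one threat deters them all.

BS show that, in a single game, commitment to messages can replace commitment to actions only under a pooling condition. In a regular game with a predictable caseload, Theorem 2 gives a different test. The sender approaches $V^{co}$ with neither kind of commitment if and only if some optimal outcome of extended commitment is cyclically monotone.

### 2.4 Is the Second Announcement Needed?

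**Proposition 3** (One Announcement). *In the game of Section 1.1, $V^{cm}=1/3$. Consider independent caseloads and binding procedures in which the sender makes only one announcement, with public lotteries allowed before and after it. There is a constant $\bar V<1/3$ that bounds his equilibrium payoff for every such procedure and every $n$.*

A sender who speaks once can compare all available treatments before he chooses. This forces beliefs to covary nonnegatively with *every* increasing function of the expected value of $\beta(z)$. Two announcements reduce these constraints to the single one in Remark 1.

## 3 Application: Rating Design

In the rating model of BS, an analyst rates an asset $H$ or $L$, and the asset is good ($g$) or bad ($b$). He values investment by sophisticated and naive investors, and he pays $k>0$ when a bad asset is rated $H$. Suppose investors' outside options take finitely many values. The sophisticated investors can then be treated as one receiver with finitely many responses. Let the analyst rate many independent assets.

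Given the rating and the responses, the state affects his payoff only through $k$. The slack of the only cycle is therefore $k\,[\pi(H|g)-\pi(H|b)]$, where $\pi$ is the rating policy. Proposition 1 and Theorem 1(i) give the following.

**Corollary 1** (Ratings). *Consider a rating policy $\pi$ whose posteriors leave no sophisticated investor indifferent. Its commitment outcome is attainable with binding procedures if and only if $\pi(H|g)\ge\pi(H|b)$.*

BS identify two unusual features of optimal commitment. One is that ratings may both overstate and understate quality, with $H$ remaining good news. A quota on ratings cannot support this, because the analyst would swap the ratings of an overrated and an underrated asset and save $k$. A public procedure can support it.

The other is that ratings may be inverted, with $H$ given to bad assets. No mechanism attains this outcome, even with a mediator. It requires some way to verify quality or to limit what the analyst knows.

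## 4 Conclusion

Commitment in a signaling game bundles three powers: to bind actions, to randomize honestly on secret inputs, and to guarantee that the inputs are true. In regular games with many independent cases, binding public procedures supply the second. With a predictable caseload, the first is also unnecessary for the sender's best payoff. The third is worth exactly $V^{co}-V^{cm}$.

Three limitations suggest further work. Our code needs an enormous number of cases, and we do not know the best rate of convergence. The record hides each case but narrows the whole report to $D$ candidates, so the construction relies on the receiver having no outside information about the states before she responds. Finally, we do not know whether Theorem 2 holds in exact equilibrium for independent caseloads, where a sender with a very unlikely composition may prefer to break the rule.

## 5 Appendix: Proofs

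**Proof of Proposition 1.** The receiver can replace response $a$ by $a'$ in every case where the action is $s$ and she would have chosen $a$. This is unprofitable for each $n$, so $q$ is obedient.

Fix a cycle $\omega_1,\dots,\omega_k$ and $0<\lambda<\min_\omega\mu_0(\omega)$. With probability tending to one, each state occurs at least $\lfloor\lambda n\rfloor$ times. On that event, let the sender deviate as follows. For each $\ell$, he picks $\lfloor\lambda n\rfloor$ of the cases in state $\omega_\ell$ uniformly at random and relabels them $\omega_{\ell+1}$. He then plays as if the relabeled vector were true.

Relabeling preserves composition and exchangeability, so the relabeled vector has the same law as the true one. Given the relabeled vector, a case labeled $\omega_{\ell+1}$ is truly in state $\omega_\ell$ with probability $\lfloor\lambda n\rfloor/(n\hat\mu(\omega_{\ell+1}))$, and is otherwise labeled correctly. This probability converges in probability to $\lambda/\mu_0(\omega_{\ell+1})$. Play depends only on the relabeled vector, so the sender's gain converges to
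$$\lambda\sum_\ell\big[w_q(\omega_\ell,\omega_{\ell+1})-w_q(\omega_{\ell+1},\omega_{\ell+1})\big].$$
This is $-\lambda$ times the slack, so the slack is nonnegative. ∎

**Proof of Lemma 1.** Consider three conditions.

(a) For each $s$, there is a unique best response $a_s$ at the prior.

(b) For each $s$, a response that is optimal at some belief is uniquely optimal at some belief.

(c) For some $s\ne s'$, the numbers $d(\omega)\equiv v((s,a_s),\omega)-v((s',a_{s'}),\omega)$ are distinct across states.

All three hold in Section 1.1. Conditions (a) and (c) hold outside finitely many hyperplanes. Condition (b) fails only if $\max_\mu\min_{a'\ne a}E_\mu[u((s,a),\omega)-u((s,a'),\omega)]=0$ for some $(s,a)$. This quantity moves one-for-one with a constant added to $u((s,a),\cdot)$, so it vanishes only on a null set. We show that (a)–(c) imply regularity.

Let $Z^+$ be the set of pairs whose response is optimal at some belief. For each $z\in Z^+$, choose a belief $\nu_z$ at which it is uniquely optimal. For small $\epsilon>0$, write
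$$\mu_0=\epsilon\sum_{z\in Z^+}\nu_z+(1-\epsilon|Z^+|)\,\nu,$$
where $\nu$ is close to $\mu_0$. Assigning $z$ to $\nu_z$ and $(s,a_s)$ to $\nu$ gives a strictly obedient outcome $q^+$ with support $Z^+$.

Let $q^-$ select $(s,a_s)$ with probability $1/2+\epsilon d(\omega)$, and $(s',a_{s'})$ otherwise. For small $\epsilon$ it is strictly obedient. Every cycle has slack $\frac\epsilon2\sum_\ell(d(\omega_\ell)-d(\omega_{\ell+1}))^2>0$.

A mixture $q^\circ$ of these outcomes, with small positive weight on $q^+$, thus lies in $\mathcal Q$, is strictly obedient and has support $Z^+$. Every $q\in\mathcal Q$ is supported in $Z^+$. Hence $(1-t)q+tq^\circ$ is a strictly obedient element of $\mathcal Q$ for all $t\in(0,1]$. ∎

### 5.1 The Decoy Code

**Proof of Proposition 2.** A *card* is an element of $\Omega\times Z'$. The *deck of $\omega$* contains $Dp(z|\omega)$ copies of $(\omega,z)$ for each $z$. The *deck of $z$* contains $Dp(\omega|z)$ copies of $(\omega,z)$ for each $\omega$.

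A *dealing* of a $D$-regular bipartite graph puts one card on each edge, subject to two requirements. The edges at each $x\in X$ carry the deck of some state, which we call $f_x$. The edges at each $y\in Y$ carry the deck of some $z$, which we call $g_y$. The *star law* at a vertex draws its deck from the relevant marginal of $p$ and deals it in uniformly random order. Under this law, the card on each edge has law $p$.

A random dealing is *Markov along* a simple path if the first card has law $p$ and, given all earlier cards, each later card is uniform over the $D-1$ remaining cards of the deck at the shared vertex. At a vertex of $X$, card $(\omega,z')$ is then followed by $(\omega,z)$, where $z$ has law
$$\frac{Dp(\cdot|\omega)-\mathbf 1_{z'}}{D-1}=p(\cdot|\omega)+\frac{p(\cdot|\omega)-\mathbf 1_{z'}}{D-1}.\tag{1}$$
Each entry is at least $\rho-1/D\ge\rho/2$. The same holds at a vertex of $Y$, with the coordinates exchanged. Any card therefore leads to any card in two steps with probability at least $(\rho/2)^2$.

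Choose a power of two $K\ge2D$ and an odd $R\ge3$ with
$$\big(1-(\rho/2)^{2K}\big)^{(R-1)/2}\le\frac1{2D}.\tag{2}$$

A *cover* of a graph is a graph with a projection onto it that is bijective on the edges at each vertex. Passing to a cover cannot decrease the girth, the length of the shortest cycle. Since free groups are residually finite, the complete bipartite graph $K_{D,D}$ has a finite cover $G_0$ with girth above $D^2R$. Every finite cover of $K_{D,D}$ has the form required by the proposition, with $Y_j$ the set of vertices over the $j$th right-hand vertex.

*Step 1. We construct a finite cover $G_1$ of $G_0$ and a random dealing of $G_1$ that has the star law at each vertex and is Markov along all simple paths with at most $R+1$ edges.*

The star laws are rational. So there are a finite set $\Xi$ and, for each vertex $a$ of $G_0$, a map $\sigma_a$ from $\Xi$ to the deals around $a$ that sends the uniform law to the star law.

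For an edge $e=xy$, call a permutation $\tau_e$ of $\Xi$ *matching* if $\sigma_x(\xi)$ and $\sigma_y(\tau_e\xi)$ put the same card on $e$ for all $\xi$. Matching permutations exist, because this card has law $p$ under both star laws. Let $\mathcal T$ be the set of all families $\tau=(\tau_e)_e$ of matching permutations.

The vertices of $G_1$ are the pairs $(a,\phi)$, where $\phi=(\phi_\tau)_{\tau\in\mathcal T}$ is a family of permutations of $\Xi$. For each edge $e=xy$ of $G_0$, join $(x,\phi)$ to $(y,(\tau_e\circ\phi_\tau)_\tau)$. Now draw $(\tau,\xi)$ uniformly from $\mathcal T\times\Xi$, and deal $\sigma_a(\phi_\tau\xi)$ around $(a,\phi)$. The two ends of every edge agree, and each vertex has the star law.

A simple path with at most $R+1$ edges projects to a path with distinct edges in $G_0$. The element $\phi_\tau\xi$ at its first vertex is uniform and independent of $\tau$. Each step applies a fresh independent $\tau_e$ or its inverse. Given the past, the next element of $\Xi$ is therefore uniform among those consistent with the card just crossed. This is the Markov property.

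*Step 2. We construct the final graph $G$ and its random dealing.*

Let $E_1$ be the edge set of $G_1$. Form the graph whose vertices are the pairs $(a,\zeta)$, with $a$ a vertex of $G_1$ and $\zeta\in\mathbb F_2^{E_1}$. For each $e=xy\in E_1$, join $(x,\zeta)$ to $(y,\zeta+\mathbf 1_e)$. Let $G$ be one connected component. This is the mod-2 homology cover of a component of $G_1$.

Let $\Gamma$ be the vector space over $\mathbb F_2$ with $K$ elements. Take $K$ independent copies of the dealing in Step 1, indexed by $\Gamma$. Call $e\in E_1$ *free* if all $K$ copies put the same card on it. Draw independent uniform elements $b_0$ and $(h_e)_{e\in E_1}$ of $\Gamma$. Define the *pointer*
$$b(a,\zeta)\equiv b_0+\sum_{e\text{ free}}\zeta_e h_e .$$
Around $(a,\zeta)$, deal the cards that copy $b(a,\zeta)$ deals around $a$. Adjacent vertices either have the same pointer or are joined over a free edge, so this is a dealing of $G$.

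All of these random choices together amount to one uniform draw $c$ from a finite set $C$. This defines the functions $f_x$ and $g_y$.

*Step 3. We show that this dealing is Markov along all simple paths of $G$ with at most $R+1$ edges.*

Such a path projects to a simple path in $G_1$. Because $b_0$ is uniform, the pointer at the first vertex is independent of the copies and of the $h_e$. The first card thus has law $p$.

Condition on the initial pointer, on all the $h_e$, and on the first $t$ cards of the path in every copy. These determine the first $t$ cards in $G$ and the pointer at the vertex reached after $t$ edges. The copy selected by that pointer agrees with $G$ on the $t$th card, and it supplies the next card. The copies are independent and Markov, so the next card has the required law.

*Step 4. We show that, for two vertices of $G$ at distance greater than $R$, the joint law of the cards around them is within $1/D$ of the product of their star laws.*

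Let the vertices be $(a,\zeta)$ and $(a',\zeta')$, and let $F\subseteq E_1$ be the support of $\zeta+\zeta'$. Since $G$ is connected, $F$ is the set of edges used an odd number of times by some walk from $a$ to $a'$. Its odd-degree vertices are $a$ and $a'$ if these differ, and there are none otherwise.

If $F$ contains a cycle, then by the girth bound it contains a simple path with $R$ edges. If not, $F$ is a forest with at most two leaves, so it is a simple path from $a$ to $a'$. Its lift joins the two vertices of $G$, so it has more than $R$ edges. In both cases $F$ contains a simple path with $R$ edges.

Given the past, all $K$ copies agree two steps further along this path with probability at least $(\rho/2)^{2K}$. By (2), $F$ contains a free edge with probability at least $1-1/(2D)$.

Given any realization of the copies for which $F$ contains a free edge, the two pointers are independent and uniform. The joint law of copies and pointers is thus within $1/(2D)$ of the law in which the pointers are drawn uniformly and independently of everything else. Under that law, the pointers differ with probability $1-1/K$, and the two stars are then read from independent copies. The total error is at most $1/(2D)+1/K\le1/D$.

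*Step 5. We verify (i)–(iii).*

Part (i) follows from the definition of a dealing and from Step 3, applied to a single edge.

For (ii), take a shortest path between each pair $y_j,y_k$ at distance at most $R$, together with one edge at each $y_j$. The union has at most $D^2R$ edges, so it is a forest. Root each component at a vertex of $X$. Let $x_j$ be the parent of $y_j$, and put
$$\Delta_j\equiv\mathbf 1_{g_{y_j}}-p(\cdot|f_{x_j}).$$
This is a function of the card on the edge $e_j=x_jy_j$. It has mean zero and norm at most $\sqrt2$. We claim that $|E\langle\Delta_j,\Delta_k\rangle|\le4/D$ for $j\ne k$.

If $y_j$ and $y_k$ are at distance greater than $R$, the claim follows from Step 4. The inner product has mean zero under the product law and takes values in $[-2,2]$.

Otherwise, name them so that $y_k$ is not a descendant of $y_j$. The forest then contains a simple path with at most $R+1$ edges that starts with $e_k$ and ends by crossing $e_j$ from $x_j$ to $y_j$. By Step 3 and (1), the mean of $\Delta_j$ given the earlier cards on this path has norm at most $\sqrt2/(D-1)$. Those cards determine $\Delta_k$, so $|E\langle\Delta_j,\Delta_k\rangle|\le2/(D-1)\le4/D$.

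Expanding the square in (ii) now gives at most $2/D+4/D$.

For (iii), first suppose that the distance from $x$ to $y$ exceeds $R$. Step 4 gives the result with $\gamma=p_\Omega\otimes p_\Omega$. Otherwise, let $x'$ be the vertex just before $y$ on a shortest path from $x$, and let $\gamma$ be the law of $(f_x,f_{x'})$. The path has at least three edges, so $f_{x'}$ is generated by a Markov step at a vertex of $Y$. Hence $\gamma(r|\omega)\ge\rho/2$. By (1), the law of $g_y$ given the earlier cards is within $1/(D-1)\le2/D$ of $p(\cdot|f_{x'})$. ∎

### 5.2 Binding and Non-Binding Procedures

**Proof of Theorem 1.** For (i), it suffices to approximate $q$ and its beliefs to any given accuracy for all large $n$. A diagonal argument then gives convergence. The same argument shows that the attainable set is closed, so (ii) follows from (i) and Proposition 1.

*Step 1. We make the incentive constraints strict.*

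Let $Z'$ be the support of $q$. Subtracting a function of $\omega$ from $v$ and rescaling changes no incentives. We may thus assume that $|v|\le1$ and $\sum_{z\in Z'}v(z,\omega)=0$ for each $\omega$. Write $v_\omega\equiv(v(z,\omega))_{z\in Z'}$, and call two states *equivalent* if these vectors coincide. For small $t>0$, replace $q$ by
$$(1-t)\,q(z|\omega)+\frac t{|Z'|}\Big(1+\frac{v(z,\omega)}2\Big),\qquad z\in Z'.$$
The new outcome is close to the old one, positive on $Z'$ and strictly obedient. Each cycle has slack at least $\frac{t}{4|Z'|}\sum_\ell\|v_{\omega_\ell}-v_{\omega_{\ell+1}}\|_2^2$. A cycle of mutually equivalent states has zero slack under every outcome supported in $Z'$.

Hence there are $\kappa,\rho_0>0$ such that every distribution $p$ on $\Omega\times Z'$ near $\mu_0(\omega)q(z|\omega)$ has two properties. Its entries are at least $\rho_0$. Under $p(\cdot|\cdot)$, the slack of each cycle is at least $\kappa$ times its number of steps between inequivalent states.

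Fix a small $\eta>0$ and a rational $p$ within $\eta$ of $\mu_0(\omega)q(z|\omega)$. Take a decoy code for $p$ with $D\ge\eta^{-2}$. Let $w(\omega,r)\equiv\sum_zp(z|r)v(z,\omega)$ and $V_p\equiv E_p[v]$. Constants in $O(\eta)$ may depend on the game, $q$, $\kappa$ and $\rho_0$, but not on $\eta$, the code or $n$.

Assume until Step 5 that $|C|$ divides $n$. Use the procedure of Section 2.2, where $M$ is the set of tag vectors that use each tag equally often. Let the receiver follow the recommendations. Call a state vector *typical* if $\hat\mu$ is within $\eta$ of $\mu_0$.

*Step 2. We define honest play.*

Let $\gamma$ be a law of $(\omega,r)$ whose second marginal is $p_\Omega$ and whose first is within $2\eta$ of $p_\Omega$. View its off-diagonal part as a flow on $\Omega$. The flow decomposes into cycles and simple paths, with the paths having total weight at most $2\eta$. Applying Step 1 to the cycles gives
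$$E_\gamma[w(\omega,r)]\le V_p-\kappa\,\gamma(r\text{ is not equivalent to }\omega)+O(\eta).\tag{3}$$

For a typical state vector, let $W^*$ be the maximum of $\frac1n\sum_iw(\omega_i,r_i)$ over report vectors $\mathbf r$ with composition $p_\Omega$. Call a maximizer *honest* if it has the fewest false entries among maximizers.

An honest report contains no cycle of lies. Correcting such a cycle would preserve the composition and would not lower the payoff. By the flow decomposition, at most a fraction $2|\Omega|\eta$ of its entries are false (compare Ball, Jackson and Kattwinkel 2022). In particular, $W^*\ge V_p-O(\eta)$.

A typical sender draws an honest report $\mathbf r$ uniformly, and independently draws a key $x$ uniformly. He then draws $\mathbf c\in M$ uniformly subject to $f_x(c_i)=r_i$ for all $i$. Such vectors exist because $f_x$ has law $p_\Omega$. He announces $\mathbf c$, and after lottery result $j$ he announces $y_j(x)$.

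An atypical sender draws uniformly among his optimal pure plans. After a deviation of his own, any sender continues optimally.

*Step 3. We show that honest play is exactly optimal for a typical sender.*

For use in Theorem 2, we also let him breach after the lottery, for a payoff of at most $V_p-\kappa$. Given tags $\mathbf c\in M$, define
$$U(y)\equiv\frac1n\sum_iv(g_y(c_i),\omega_i),\qquad W(x)\equiv\frac1n\sum_iw(\omega_i,f_x(c_i)).$$
Let $d(x)$ be the fraction of cases in which $f_x(c_i)$ is not equivalent to $\omega_i$. By Balance, for every $x$,
$$\frac1D\sum_jU(y_j(x))=W(x)\le W^*.\tag{4}$$
Honest play yields exactly $W^*$.

Take any optimal pure plan. It specifies tags $\mathbf c$, announcements $y_1,\dots,y_D$, and the set $J$ of lottery results after which the sender does not breach. Choose the $x_j$ as in No Steering. The empirical distribution of the tags is uniform, so the Cauchy–Schwarz inequality gives
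$$\frac1D\sum_{j\in J}\big[U(y_j)-W(x_j)\big]=\frac1n\sum_i\Big\langle v_{\omega_i},\frac1D\sum_{j\in J}\Delta_j(c_i)\Big\rangle\le\sqrt{\frac{6|Z'|}D}=O(\eta).$$
By (3), $W(x_j)\le V_p-\kappa d(x_j)+O(\eta)$. A breach pays at most $V_p-\kappa$, and $d\le1$. The plan therefore yields at most
$$V_p-\kappa\min_xd(x)+O(\eta).$$
Being optimal, it yields at least $W^*\ge V_p-O(\eta)$. So some key $x$ has $d(x)=O(\eta)$.

For this key and every $y$, we have $U(y)=E[v(g_y,f_x)]+O(\eta)$. If $y$ is adjacent to $x$, the expectation equals $V_p$. If $y$ is not adjacent to $x$ and some two states are inequivalent, Separation and (3) bound the expectation by $V_p-\kappa\rho_0/2+O(\eta)$. If all states are equivalent, then $U(y)=V_p$ for every $y$.

Thus, for small $\eta$, announcing $y_j(x)$ without breaching is optimal after every $j$. By (4), the plan yields $W(x)\le W^*$. Honest play is therefore optimal. It is also optimal after each lottery result, since each has positive probability.

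*Step 4. We show that the receiver obeys after every record.*

Condition first on the event $T$ that the state vector is typical. The pairs $(\omega_i,r_i)$ are exchangeable, and each report value occurs in a fraction at least $\rho_0$ of the cases. So $\Pr(\omega_i\ne r_i\mid\mathbf r,T)=O(\eta)$ for every $i$ and $\mathbf r$. Given $\mathbf r$, the states are independent of $(x,\mathbf c,j)$.

For each key, the law of $\mathbf c$ is invariant under permutations of the cases. Since $M$ is a single orbit, $(x,\mathbf c)$ is uniform on $X\times M$. Given a record $(\mathbf c,j,y)$, the key is thus uniform over the neighbors of $y$. By Balance, $r_i=f_x(c_i)$ has law $p(\cdot|z)$, where $z=g_y(c_i)$. The belief about $\omega_i$ given the record and $T$ is therefore within $O(\eta)$ of $\mu_z$.

The first announcement of atypical senders is also uniform on $M$, by symmetry. Each record thus has probability $\Pr(T)/(|M|D|Y_j|)$ jointly with $T$, and at most $\Pr(T^c)/(|M|D)$ jointly with $T^c$. Hence
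$$\Pr(T^c\mid\mathbf c,j,y)\le|Y_j|\,\frac{\Pr(T^c)}{\Pr(T)}.$$
The code is fixed, so this tends to zero uniformly as $n\to\infty$. By strict obedience, the recommendations are optimal when $\eta$ is small and $n$ is large. We have an equilibrium.

On $T$, case $i$ receives the lottery $p(\cdot|r_i)$, and only a fraction $O(\eta)$ of reports are false. The equilibrium outcome is within $O(\eta)+\Pr(T^c)$ of $q$.

*Step 5. We remove the divisibility assumption.*

Set aside the last $n\bmod|C|$ cases and prescribe a fixed action for them. Apply the construction to the other cases. The record is independent of the states set aside, so the receiver responds to her prior about them. They form a vanishing fraction of the caseload. ∎

**Proof of Theorem 2.**

*Step 1. We construct the punishment.*

Consider the $n$-case game without announcements, and require every action vector to have probability at least $\epsilon$ for every sender type. This finite game is invariant under permutations of the cases, so it has an invariant equilibrium (Nash 1951). As $\epsilon\to0$, a subsequence of strategies and beliefs converges to a symmetric perfect Bayesian equilibrium.

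Against the receiver's strategy in any symmetric equilibrium, the sender's best payoff depends only on the composition of his state vector. It changes by $O(1/n)$ when one state changes. In a predictable caseload, every possible state vector therefore earns $V_n^0+o(1)$, uniformly.

*Step 2. We show that, given $\epsilon>0$, a strictly obedient $q\in\mathcal Q$ can be approximated to any accuracy for all large $n$ with $V_n^0\le V(q)-\epsilon$.*

Use the construction in Theorem 1. After a breach, the receiver ignores the announcements. She adopts the belief and response that the symmetric equilibrium assigns to the observed action vector.

Choose $t$ small relative to $\epsilon$, then $\kappa$ small relative to the rescaled $\epsilon$, and then $\eta$. By Step 1, a breach pays at most $V_p-\kappa$ for large $n$. This remains true after accounting for the cases set aside, whose effect on payoffs is $o(1)$.

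For large $n$, every possible state vector is typical, so Steps 3 and 4 of the preceding proof apply. The record is still independent of the states set aside. Indeed, conditional on those states, the other states are exchangeable, so the report vector is uniform over vectors with composition $p_\Omega$. No sender breaches on the equilibrium path, so the beliefs after a breach are permitted. This proves the claim, and with it part (i).

*Step 3. We prove (ii).*

By regularity, choose a strictly obedient $q\in\mathcal Q$ with $V(q)>V^{cm}-\epsilon$. For each large $n$, use Step 2 if $V_n^0\le V(q)-\epsilon$. Otherwise use the symmetric equilibrium without announcements. In either case the sender earns at least $V^{cm}-2\epsilon$. Proposition 1 and compactness give the matching upper bound. ∎

### 5.3 One Announcement

**Proof of Proposition 3.** Let $\mu$ be the probability that the sender is tough, and let $\bar v(\mu,z)$ be his expected payoff from $z$. Write $B$ and $Q$ for beer and quiche, and $F$ and $N$ for fight and no fight. The payoff difference $\beta(z)=v(z,\text{tough})-v(z,\text{wimpy})$ equals $1$, $7/3$, $-1$ and $1/3$ at $BN$, $BF$, $QN$ and $QF$.

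*Step 1. We show that $V^{cm}=1/3$.*

Whenever the response in $z$ is optimal at $\mu$,
$$\bar v(\mu,z)+\frac{15}4\Big(\mu-\frac15\Big)\beta(z)\le\frac{55\mu-7}{12}.\tag{5}$$
Both sides are affine in $\mu$, so it suffices to check endpoints. The right side equals $-7/12$, $9/16$ and $4$ at $\mu=0$, $1/4$ and $1$. The left side is as follows.

| | $\mu=0$ | $\mu=1/4$ | $\mu=1$ |
|---|---|---|---|
| $QF$ | $-7/12$ | $-3/16$ | |
| $BF$ | $-37/12$ | $-5/16$ | |
| $QN$ | | $9/16$ | $-3$ |
| $BN$ | | $7/16$ | $4$ |

Equality holds only at $(0,QF)$, $(1/4,QN)$ and $(1,BN)$. Taking expectations in (5) and using Remark 1 gives $V^{cm}\le1/3$. The outcome in Section 1.1 lies in $\mathcal Q$ and attains this bound.

*Step 2. We derive the constraints imposed by one announcement.*

Fix an equilibrium and a case $i$. Given the record just after the announcement, let $\mu$ be the belief about case $i$, and let $\bar\beta$ be the expected value of $\beta(z_i)$. Later lotteries do not change the belief.

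Fix the earlier lottery results and the other states. Adding the two incentive constraints shows that any announcement sent when case $i$ is tough has weakly higher $\bar\beta$ than any sent when it is wimpy. The conditioning variables are independent of $\omega_i$. So, for every nondecreasing $\psi$,
$$E\big[(\mu-\tfrac15)\,\psi(\bar\beta)\big]\ge0.\tag{6}$$
This also holds when $i$ is drawn uniformly.

*Step 3. We show that payoffs cannot approach $1/3$.*

Taking $\psi$ to be the identity, (5) and (6) bound every equilibrium payoff by $1/3$. Suppose that payoffs approach $1/3$ along some sequence of equilibria. The expected gap in (5) then tends to zero. Along a subsequence, the law of $(\mu,z)$ converges to a law on the three equality points. This law gives weight $\alpha>0$ to $(1/4,QN)$, since otherwise the limit payoff would be $-1/15$.

The three points have distinct beliefs. So there is a continuous $h$ with $E|\beta(z)-h(\mu)|\to0$, and by Jensen's inequality $E|\bar\beta-h(\mu)|\to0$. With $\psi(\bar\beta)=\min\{\bar\beta,0\}$, the left side of (6) tends to $-\alpha/20<0$, a contradiction. ∎
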